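# Restoring Exchangeability: Conformal Prediction under Unknown Monotone Bias at Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging pipelines are often calibrated at a site that has ground truth and then used at a site that does not, where a different scanner or protocol may bias the predicted metrics. Conformal Prediction (CP) with asymmetric adjustments is unaffected by a constant bias that both sites share. A bias that appears only at deployment destroys exchangeability, and correcting it by quantile matching can leave zero coverage at every sample size. We show that exchangeability itself can be restored, for every strictly increasing bias and every data distribution, without deployment labels. Our method replaces each prediction by a randomized estimate of its percentile. It uses $n$ calibration cases, $M\gtrsim n\log^2(n/\delta)$ unlabeled source cases and $m$ unlabeled deployment cases. It makes $k$ test cases exchangeable with the calibration cases up to total variation $\delta$, with mean squared error $O(k/M+k/m)$. We prove that this error is optimal among rank-based methods and that $\delta$ cannot be set to zero. As a consequence, we obtain intervals with finite-sample, distribution-free coverage under every such bias. For smooth distributions their excess length is $O(1/n+1/m)$, which is the minimax rate.

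## 1 Introduction

A clinician who reads an organ volume or a dose metric from a reconstructed scan needs to know how far it may be from the truth. Conformal Prediction (CP) answers this by comparing the new case with labeled calibration cases [2, 3, 4]. Cheung et al. [1] studied what happens when the pipeline is biased. They showed that a constant bias $b$ lengthens symmetric intervals by at most $2|b|$ and leaves the length of asymmetric intervals unchanged.

This protection requires the calibration and test cases to have the same bias. The low-resource clinics that motivate [1] may have no ground-truth scans, so their calibration data would come from elsewhere. Their equipment can then introduce an offset, a gain or a nonlinear response that calibration never saw. We model this as $\hat Y^g=g(\hat Y^0)$, where $\hat Y^0$ is the prediction that the calibration site would have made and $g$ is an *arbitrary unknown strictly increasing function*.

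Existing corrections do not retain the CP guarantee here. The usual remedy is to match the quantiles of the two sites [5, 6]. Suppose that $\hat Y^0$ equals the ground truth and is continuously distributed. All calibration residuals vanish, so CP returns a single point. Quantile matching places that point at another patient's prediction, and coverage is zero at every sample size. Weighted CP [7] assumes that the law of the label given the observed input is unchanged, which $g$ violates. Online bias correction [8] needs deployment labels. The closest work transports data between the sites. Ge, Mukherjee and Fan [9] obtain coverage up to a term involving the error of the estimated map, and Doula [10] learns the map from paired inputs and then corrects for the remaining mismatch. Other label-free guarantees weaken with the size of the shift [11].

In this paper we repair the data, so that any CP formulation can be run on it unchanged. We prove:

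1. Unlabeled cases suffice to make $k$ test cases exchangeable with the calibration cases up to total variation $\delta$, with mean squared percentile error $O(k/M+k/m)$ (Prop. 1). Coverage guarantees then transfer (Cor. 1).
2. No rank-based method has an error of smaller order, and taking $\delta=0$ forces a much larger one (Prop. 2).
3. The resulting asymmetric intervals cover with probability at least $1-\alpha$ for all distributions and all $g$. Under smoothness, their excess length is $O(1/n+1/m)$ (Prop. 3).
4. No valid method has a better worst-case rate of excess length (Prop. 4).

These results matter for two reasons. First, they extend bias invariance from one shared constant to an infinite-dimensional family of biases never seen during calibration. Second, although $g$ can be located only to within about $m^{-1/2}$, a distribution-free guarantee costs only the square of this uncertainty.

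Several ingredients have precedents. Converting counts to Gaussian observations is a theme of Le Cam's theory [12]. Solving for a signed kernel and discarding its negative part is used by Lou, Bresler and Pananjady [13]. Comparing Gaussian experiments through their covariances is classical [14], and our coarse-to-fine schedule resembles one from private mean estimation [15]. To our knowledge, their use to restore exchangeability is new, as are the four results above.

## 2 Background: Split CP

Split CP computes a score for each of $n$ calibration cases and uses order statistics of these scores to bound the score of a test case. The symmetric $L_1$ formulation uses absolute residuals. The asymmetric formulation uses signed residuals, with separate mis-coverage rates $\alpha_{lo}+\alpha_{hi}=\alpha$ for the two tails. Conformalized Quantile Regression (CQR) measures residuals from a lower and an upper prediction [4]. All of these rely on the following fact.

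**Lemma 1.** *Let $R_1,\dots,R_{n+1}$ be exchangeable, and let $R_{(1)}\le\dots\le R_{(n)}$ be the order statistics of the first $n$. Then:*

1. *$\mathbb P[R_{n+1}\le R_{(j)}]\ge j/(n+1)$, with equality if there are almost surely no ties.*
2. *$\mathbb P[R_{(j)}\le R_{n+1}\le R_{(j')}]\ge (j'-j)/(n+1)$ for $1\le j<j'\le n$.*

**Proof.** See [2, 3, 4]. ∎

We also use percentiles. Let a real prediction $\hat Y^0$ have distribution function $F$ and quantile function $Q$. Attach an independent uniform tie-breaker $\tau$ to each case, and define its *percentile* as
$$U=F(\hat Y^0-)+\tau\big(F(\hat Y^0)-F(\hat Y^0-)\big).$$
For every $F$, the variable $U$ is uniform on $[0,1]$ and $\hat Y^0=Q(U)$ almost surely [16]. Sorting cases by their predictions, with ties broken by $\tau$, almost surely sorts their percentiles.

## 3 Theoretical Analysis

All cases $Z=(\hat Y^0,Y)$ are drawn independently from one arbitrary distribution, with $\hat Y^0\in\mathbb R^p$. There are two sites.

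- The *source site* has $n$ labeled calibration cases, indexed $1,\dots,n$, and $M$ unlabeled reference cases.
- The *deployment site* has $k$ test cases, indexed $n+1,\dots,n+k$ with $1\le k\le n$, and $m$ unlabeled reference cases. Here we observe only $g(\hat Y^0)$, where $g$ applies an unknown strictly increasing function to each coordinate.

In each coordinate we can order the percentiles within a site, but we cannot compare them across sites. A *harmonizer* is a randomized rule that takes only these within-site orderings and returns estimates $V_1,\dots,V_{n+k}\in[0,1]^p$ of the percentiles $U_1,\dots,U_{n+k}$. Its output is the same for every $g$. We want the triples $(Z_i,U_i,V_i)$ to be exchangeable, so that even someone who knew every label and every true percentile could not pick out the test cases.

Empirical percentiles fail because the calibration cases share an estimation error that the test cases do not. If the errors were Gaussian with a known covariance $\Gamma$, we could add noise to reach any covariance $\Sigma\succeq\Gamma$, and choose a $\Sigma$ that treats all cases alike. Lemma 2 makes the errors Gaussian. Lemma 3 builds a small $\Sigma$ from cruder estimates that are already exchangeable, which allows us to iterate.

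**Lemma 2.** *For each $s>0$ there is a randomized map from the nonnegative integers to $\mathbb R$ with the following property. If its input is Poisson with mean $\lambda\le s^2/160$, then its output is within total variation $3e^{-s^2/24}$ of $\mathcal N(\lambda,s^2)$.*

**Proof.** Let $G$ be standard normal with density $\varphi$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. We use three standard facts [17]:

- $\sum_j \mathrm{He}_j(z)t^j/j!=e^{zt-t^2/2}$.
- $\mathbb E\,\mathrm{He}_j(s+G)=s^j$.
- All zeros of $\mathrm{He}_j$ lie in $[-2\sqrt j,2\sqrt j]$, so $|\mathrm{He}_j(z)|\le(|z|+2\sqrt j)^j$.

Define $\kappa_j(y)=\varphi(y)s^{-j}\mathrm{He}_j(s+y)$. Then $\int\kappa_j=1$ and
$$\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\kappa_j(y)=\varphi(y)\,e^{y\lambda/s-\lambda^2/(2s^2)}=\varphi(y-\lambda/s).$$
On input $j$, draw $y$ from the normalized positive part of $\kappa_j$ and return $sy$. If $\beta_j$ is the mass of the negative part of $\kappa_j$, the normalized density is at $L^1$ distance $2\beta_j$ from $\kappa_j$. The total variation error is therefore at most $\mathbb E\beta_N$, where $N$ is the input.

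Suppose $j\le s^2/16$, so that $2\sqrt j\le s/2$. Then $\kappa_j(y)\ge0$ for $y\ge-s/2$. For $y<-s/2$,
$$|1+y/s|+\tfrac12\le\max(1,|y|/s)\le e^{y^2/(2s^2)},$$
and so $|\kappa_j(y)|\le\varphi(y)e^{y^2/32}$. Hence
$$\beta_j\le\int_{s/2}^\infty \frac{e^{-15y^2/32}}{\sqrt{2\pi}}\,dy\le e^{-s^2/9}.$$

Suppose $j>s^2/16$. Minkowski's inequality and $(\mathbb E|G|^j)^{1/j}\le\sqrt j$ give
$$\beta_j\le\|\kappa_j\|_1\le(1+3\sqrt j/s)^j\le(7\sqrt j/s)^j.$$
Since $\mathbb P[N=j]\le(e\lambda/j)^j$, we get $\mathbb P[N=j]\beta_j\le(28e/160)^j\le2^{-j}$.

Combining the two ranges, $\mathbb E\beta_N\le e^{-s^2/9}+2\cdot2^{-s^2/16}\le3e^{-s^2/24}$. ∎

Take $p=1$ for now. Let $U_{(1)}<\dots<U_{(n)}$ be the sorted calibration percentiles. Put $U_{(0)}=0$, and let $d_j=U_{(j)}-U_{(j-1)}$ be the length of the $j$-th *gap*. For $x\in\mathbb R^{n+k}$ and $v\in[0,1]^{n+k}$, write
$$S_j(x)=\sum_{i\le n:\,U_i\ge U_{(j)}}x_i,\qquad K(v)_{ii'}=\min(v_i,v_{i'}).$$
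The map $S_j$ depends only on the source ordering. The matrix $K(v)$ is the covariance of a Brownian motion at the times $v_i$.

**Lemma 3.** *Let $1/\rho$ be an integer with $n\rho^2\ge k$. Suppose that each cell $[(l-1)\rho,l\rho)$, $1\le l\le 1/\rho$, contains between $1$ and $2n\rho$ calibration percentiles. Suppose also that $0\le\bar d_j\le4d_j+4/n$ for all $j$, and that $|v_i-U_i|\le\rho$ for all $i\le n$. Then, for every $x$,*
$$\sum_{j=1}^n\bar d_j\,S_j(x)^2\le48\,x^\top K(v)x+864\,n\rho^2\|x\|^2 .$$

**Proof.** Put $S(t)=\sum_{i\le n+k}x_i\mathbf 1\{v_i\ge t\}$, so that $x^\top K(v)x=\int_0^1S(t)^2dt$. Fix a cell $I$. Let $I^+$ be the set of calibration indices whose percentiles lie in $I$ or in a neighboring cell. It has at most $6n\rho$ elements.

Let $U_{(j)}$ and $t$ lie in $I$. For every calibration index $i\notin I^+$ we have $\mathbf 1\{U_i\ge U_{(j)}\}=\mathbf 1\{v_i\ge t\}$. Thus
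$$|S_j(x)|\le|S(t)|+\sum_{i\in I^+}|x_i|+\sum_{i>n}|x_i|,$$
and Cauchy–Schwarz gives
$$S_j(x)^2\le3\Big(S(t)^2+6n\rho\sum_{i\in I^+}x_i^2+k\sum_{i>n}x_i^2\Big).$$

No cell is empty, so the gaps that end in $I$ have total length at most $2\rho$. Their weights $\bar d_j$ therefore sum to at most $16\rho$. Averaging over $t\in I$,
$$\sum_{j:\,U_{(j)}\in I}\bar d_jS_j(x)^2\le48\Big(\int_IS(t)^2dt+6n\rho^2\sum_{i\in I^+}x_i^2+k\rho\sum_{i>n}x_i^2\Big).$$
Now sum over the $1/\rho$ cells. Each index lies in at most three sets $I^+$, and $k\le n\rho^2$, which gives the claim. ∎

We can now define the harmonizer for $p=1$. Fix $\delta\in(0,1/3]$, and set $\ell=\log(n^2/\delta)$, $A=160\cdot864$ and $C_1=256A$. Assume
$$n\ge C_1\ell^2,\qquad m\ge C_1k\ell^2,\qquad M\ge C_1n\ell^2. \tag{1}$$
Let $\rho_t=2^{-t}$, and let $T$ be the largest integer with
$$\rho_T^2\ge k\max\big(1/n,\ C_1\ell^2/m\big). \tag{2}$$
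Then $0\le T\le\ell$. Set $\mu_t=M/(8\ell)$ and $\nu_t=m/(8k\ell)$ for $t<T$, and set $\mu_T=M/8$ and $\nu_T=m/(8k)$. The target covariances are
$$\Sigma_t(v)=a_tK(v)+c_tI_{n+k},\qquad a_t=\frac A{\mu_t},\qquad c_t=A\Big(\frac{n\rho_t^2}{\mu_t}+\frac1{\nu_t}\Big).$$

A *batch of intensity $\mu$* is a Poisson($\mu$) number of unused reference cases from one site. The numbers of its percentiles in disjoint intervals are independent Poisson variables, with means equal to $\mu$ times the lengths. The harmonizer proceeds as follows.

1. Take a source batch of intensity $n\ell$. If $N_j$ of its cases fall in gap $j$, set $\bar d_j=2(N_j+\ell)/(n\ell)$. Set $v^0=0$.
2. For $t=0,\dots,T$, perform the following round.
   - Take a source batch of intensity $\mu_t$. Apply Lemma 2 to its count in each gap $j$, with $s^2=160\mu_t\bar d_j$, and divide by $\mu_t$. If calibration case $i$ has rank $r$, let $\hat U_i$ be the sum of the first $r$ results.
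   - For each test case $i$, take a separate deployment batch of intensity $\nu_t$ and count its cases below case $i$. Apply Lemma 2 with $s^2=160\nu_t$, and divide by $\nu_t$ to get $\hat U_i$.
   - Define the symmetric matrix $\Gamma_t$ by
   $$x^\top\Gamma_tx=\frac{160}{\mu_t}\sum_j\bar d_jS_j(x)^2+\frac{160}{\nu_t}\sum_{i>n}x_i^2 .$$
   Add fresh $\mathcal N(0,\Sigma_t(v^t)-\Gamma_t)$ noise to $\hat U$. Clip each entry to $[0,1]$ to get $v^{t+1}$.
3. Return $V=v^{T+1}$.

If the reference cases run out, or if some $\Sigma_t(v^t)-\Gamma_t$ is not positive semidefinite, return $V=0$. For $p>1$, split each site's reference cases into $p$ equal groups, discarding any remainder. Harmonize each coordinate with its own groups and with tolerance $\delta/p$.

**Proposition 1 (main result).** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1/3]$ and $\ell=\log(pn^2/\delta)$, and suppose that*
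$$n\ge C_0\ell^2,\qquad m\ge C_0pk\ell^2,\qquad M\ge C_0pn\ell^2 .$$
*Then, for every data distribution and every $g$, the law of $(Z_i,U_i,V_i)_{i\le n+k}$ is within total variation $\delta$ of the law of a sequence $(Z_i,U_i,V_i^*)_{i\le n+k}$ such that:*

1. *The triples are i.i.d. conditionally on a random element $B$ that is independent of the cases. In particular, they are exchangeable.*
2. *In each coordinate, $\mathbb E\big[(V_i^*-U_i)^2\mid Z_i,U_i\big]\le C_0\,pk\,(1/M+1/m)$.*

**Proof.** We prove the case $p=1$ with constant $C_1$. The general case follows with $C_0=2C_1$, because the $p$ runs are conditionally independent given the $n+k$ cases and their percentiles.

*The ideal process.* Take standard Brownian motions $B=(B_0,\dots,B_T)$ and standard normals $G_{t,i}$, independent of each other and of the data. Starting from $v^{*,0}=0$, define
$$v_i^{*,t+1}=\mathrm{clip}\big(U_i+\sqrt{a_t}\,B_t(v_i^{*,t})+\sqrt{c_t}\,G_{t,i}\big),\qquad V^*=v^{*,T+1}. \tag{3}$$
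Each $V_i^*$ is the same function of $U_i$, $(G_{t,i})_t$ and $B$. This proves claim 1.

Given the cases and the earlier rounds, the vector in (3) before clipping has law $\mathcal N(U,\Sigma_t(v^{*,t}))$. Since $n\rho_t^2\ge1$, each entry has variance at most $2c_t$. By (1) and the maximality of $T$,
$$2c_T=16A\Big(\frac{n\rho_T^2}M+\frac km\Big)\le80Ak\Big(\frac1M+\frac1m\Big). \tag{4}$$
Clipping only reduces the error, so claim 2 follows.

For $t<T$, (1) and (2) give
$$2c_t=16A\Big(\frac{\ell n\rho_t^2}M+\frac{k\ell}m\Big)\le\frac{32A\rho_t^2}{C_1\ell}=\frac{\rho_t^2}{8\ell}.$$
Call $v^{*,t}$ *accurate* if $|v_i^{*,t}-U_i|\le\rho_t$ for all $i\le n$. The vector $v^{*,0}$ is accurate. By the Gaussian tail bound, each of $v^{*,1},\dots,v^{*,T}$ fails to be accurate with probability at most $2ne^{-\ell}$.

*A good event.* A Poisson variable $N$ with mean $\lambda$ satisfies, for $z\ge0$,
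$$\mathbb P[N\le\lambda/2-z]\le e^{-z},\qquad\mathbb P[N\ge2\lambda+z]\le e^{-z}. \tag{5}$$
Both bounds follow from Markov's inequality applied to $e^{\mp N}$.

The batches have total intensity at most $n\ell+M/4\le M/3$ at the source site and at most $m/4$ at the deployment site. By (5), the reference cases run out with probability at most $2e^{-\ell}$. At this cost we may assume that the supply is unlimited.

The number of calibration percentiles in a cell of length $\rho_T$ is binomial with mean $n\rho_T\ge\sqrt n\ge3\ell$. By the Chernoff bound, it lies outside $[1,2n\rho_T]$ with probability at most $2e^{-\ell}$. There are at most $n$ such cells, and coarser cells are unions of them. So the cell condition of Lemma 3 holds for all of $\rho_0,\dots,\rho_T$, except with probability $2ne^{-\ell}$.

By (5), except with a further probability $2ne^{-\ell}$,
$$d_j\le\bar d_j\le4d_j+4/n\quad\text{for all }j.$$
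Condition on cases, percentiles and Step 1 counts for which this bound and the cell conditions hold.

*Coupling.* Suppose that at the start of round $t$ we have $v^t=v^{*,t}$, and that this vector is accurate. The $n+k$ counts in this round are independent Poisson variables. Their means are $\mu_td_j$ for the gaps and $\nu_tU_i$ for the test cases, and each mean is at most $s^2/160$. Each $s^2$ is at least $24\ell$, by (1) and $\bar d_j\ge2/n$.

By Lemma 2, the rescaled outputs are jointly within total variation $3(n+k)e^{-\ell}$ of independent variables with laws $\mathcal N(d_j,160\bar d_j/\mu_t)$ and $\mathcal N(U_i,160/\nu_t)$. Taking partial sums over the gaps shows that $\hat U$ is within the same distance of $\mathcal N(U,\Gamma_t)$.

Lemma 3 gives $\Gamma_t\preceq\Sigma_t(v^t)$. The added noise is therefore well defined, and it turns $\mathcal N(U,\Gamma_t)$ into $\mathcal N(U,\Sigma_t(v^t))$. This is the transition of the ideal process. We can thus couple the two processes so that $v^{t+1}=v^{*,t+1}$, except with probability $6ne^{-\ell}$.

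Adding all the exceptional probabilities,
$$\mathbb P[V\ne V^*]\le\big(6n+8n(T+1)\big)e^{-\ell}\le22n\ell e^{-\ell}\le n^2e^{-\ell}=\delta. \qquad ∎$$

The tolerance $\delta$ enters only through logarithms in the sample-size conditions, so it can be any negative power of $n$. Because the proposition concerns the data, it applies whichever score is used afterwards.

**Corollary 1.** *Suppose that a procedure covers the test labels with probability at least $1-\alpha$ whenever its $n+k$ input pairs are i.i.d. Under the conditions of Prop. 1, running it on the pairs $(V_i,Y_i)$ gives coverage at least $1-\alpha-\delta$, for every data distribution and every $g$.*

**Proof.** Apply the guarantee to $(V_i^*,Y_i)$ conditionally on $B$. Average over $B$ and use the total variation bound. ∎

This covers symmetric and asymmetric scores as well as full CP. It also covers CQR, with $p=2$: order statistics of the metric over repeated reconstructions commute with every increasing map.

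Next we ask whether a harmonizer can be more accurate, or exactly exchangeable.

**Proposition 2.** *Let $p=1$. Consider any harmonizer for which the law of $(U_i,V_i)_{i\le n+k}$ is within total variation $\delta$ of an exchangeable law on $([0,1]^2)^{n+k}$. Put $w^2=\max_i\mathbb E(V_i-U_i)^2$. Then:*

1. *$\displaystyle w^2\ge\frac k{48}\Big(\frac1{M+n}+\frac1{m+k}\Big)-2k\delta$.*
2. *If $\delta=0$, then also $\displaystyle w\ge\frac n{32(M+n)}$.*

**Proof.** *Claim 1.* Let $\Delta_i=V_i-U_i$ and $D=\frac1k\sum_{i>n}\Delta_i-\frac1n\sum_{i\le n}\Delta_i$. Under an exchangeable law,
$$\mathbb ED^2=\Big(\frac1k+\frac1n\Big)\big(\mathbb E\Delta_1^2-\mathbb E\Delta_1\Delta_2\big)\le\frac4k\,\mathbb E\Delta_1^2.$$
Since $|\Delta_i|\le1$, the actual law satisfies $\mathbb ED^2\le\frac4k(w^2+\delta)+4\delta$.

For $N$ independent uniform variables, consider the function
$$x\mapsto\mathbb E\,\mathrm{Var}\Big(\sum_ix_iU_i\,\Big|\,\text{ordering}\Big).$$
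It is convex and symmetric, so on $\{\sum_i x_i=1\}$ it is smallest at equal weights. Its value there is $1/(12N)$, because the sample mean is independent of the ordering.

Given the two orderings, the source percentiles, the deployment percentiles and $V$ are independent. Hence $\mathbb ED^2\ge\frac1{12}\big(\frac1{M+n}+\frac1{m+k}\big)$. Comparing the two bounds proves the claim.

*Claim 2.* By treating the other test cases as reference cases, we may assume $k=1$. For a Borel set $E$, let $\pi_E(u)=\mathbb P[V\in E\mid U=u]$. The probabilities of the orderings given $u$ are multinomial. So on each region where $u_1,\dots,u_n$ have a fixed order, $\pi_E$ is a polynomial of total degree at most $M$ in $u_1,\dots,u_n$ and of degree at most $m$ in $u_{n+1}$.

In particular, with the other variables fixed, $\pi_E$ is a polynomial of degree at most $m$ in $u_{n+1}$ on all of $[0,1]$. Exchangeability gives $\pi_E(u)=\pi_{\sigma E}(\sigma u)$ almost everywhere, for every coordinate permutation $\sigma$. The same property therefore holds in each variable $u_i$.

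Thus $\pi_E$ is fixed by each of the commuting $L^2$ projections onto polynomials of degree at most $m$ in one variable. It is consequently equal almost everywhere to a single polynomial, which must have total degree at most $M$ in $u_1,\dots,u_n$. Now drop the test case. All the functions $u\mapsto\mathbb P[V_{1:n}\in E\mid U_{1:n}=u]$ lie in one linear space of dimension
$$J=\binom{M+n}n\le\Big(\frac{e(M+n)}n\Big)^n.$$

Partition $[0,1]^n$ into equal cubes, and let $P_{ab}=\mathbb P[V_{1:n}\in b\mid U_{1:n}\in a]$ for cubes $a,b$. This stochastic matrix has rank at most $J$. Let $\Pi$ be the 0–1 stochastic matrix that sends each $b$ to an $a$ maximizing $P_{ab}$. Then
$$\sum_b\max_aP_{ab}=\mathrm{tr}(\Pi P)\le J,$$
since $\Pi P$ has at most $J$ nonzero eigenvalues, each of modulus at most one.

Sum the joint probabilities over all pairs of cubes within distance $r$, and let the mesh tend to zero. This gives
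$$\mathbb P\big[\|V_{1:n}-U_{1:n}\|\le r\big]\le J\cdot\mathrm{vol}(\text{ball of radius }r)\le J\,(2\pi er^2/n)^{n/2}.$$
For $r^2=2nw^2$, the left side is at least $1/2$ by Markov's inequality. Taking $n$-th roots gives $\frac12\le e\sqrt{4\pi e}\,w(M+n)/n$. Finally, $2e\sqrt{4\pi e}<32$. ∎

For $p=1$ and $\delta\le1/(400m)$, the error in Prop. 1 is thus optimal up to a constant. The tolerance is also essential. Take $k=1$, $m=n$ and $M\asymp n\log^2n$. The best root mean squared error is of order $n^{-1/2}$ when $\delta=n^{-100}$, but at least of order $1/\log^2n$ when $\delta=0$.

We now turn to interval lengths, with $p=k=1$ and real $Y$. Run the harmonizer with $\delta=1/(n+1)$. Take $n$ further unlabeled source predictions, and let $\hat Q(v)$ be the $\max(1,\lceil nv\rceil)$-th smallest. Define corrected predictions $\tilde Y_i=\hat Q(V_i)$ and residuals $R_i=Y_i-\tilde Y_i$. The asymmetric interval is
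$$C=\big[\tilde Y_{n+1}+R_{(j_{lo})},\ \tilde Y_{n+1}+R_{(j_{hi})}\big],$$
where $j_{lo}=\lfloor\alpha_{lo}(n+1)\rfloor$ and $j_{hi}=\lceil(1-\alpha_{hi})(n+1)\rceil+1$. The extra rank pays for $\delta$. We take $n$ large enough that both ranks lie in $\{1,\dots,n\}$.

Let $\xi=Y-\hat Y^0$, and let $t_{lo}$ and $t_{hi}$ be its $\alpha_{lo}$- and $(1-\alpha_{hi})$-quantiles. With no deployment bias and unlimited calibration data, the asymmetric interval would have length $L^0=t_{hi}-t_{lo}$. Call the data distribution *smooth* if:

- $Q$ has a Lipschitz derivative on $[0,1]$;
- $\xi$ is bounded, and given $\hat Y^0=x$ it has a density $h(t\mid x)$ that is bounded and Lipschitz in $t$, uniformly in $x$;
- the marginal density $h$ of $\xi$ is positive at $t_{lo}$ and $t_{hi}$.

**Proposition 3.** *Under the conditions of Prop. 1:*

1. *The interval $C$ is the same for every $g$, and $\mathbb P[Y_{n+1}\in C]\ge1-\alpha$ for every data distribution.*
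2. *If the distribution is smooth, then $\mathbb E|C|=L^0+O(1/n+1/m)$. The implied constant depends only on the smoothness bounds and on $\alpha_{lo},\alpha_{hi}$.*

**Proof.** Deployment predictions enter only through their ordering. Lemma 1 and Cor. 1 give coverage at least $(j_{hi}-j_{lo})/(n+1)-\delta\ge1-\alpha$. This proves claim 1.

For claim 2, put $\eta=1/n+1/m$. All residuals are bounded, so replacing $V$ by $V^*$ changes $\mathbb E|C|$ by $O(\delta)=O(\eta)$. We work with $V^*$ from now on. Write $U=U_{n+1}$, $X=\hat Y^0_{n+1}=Q(U)$ and $\Delta=\tilde Y_{n+1}-X$.

*The correction is nearly centered.* Let $W$ be the value of $V^*_{n+1}$ before its last clipping. Given $U$ and the earlier rounds, $W-U$ is a centered Gaussian. By (4), its variance is at most some $\sigma^2=O(\eta)$. Since $U$ is uniform,
$$\mathbb E|V_{n+1}^*-W|\le2\int_0^1\mathbb E(\sigma G-u)_+\,du\le\sigma^2/2 .$$
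For fixed $v$, we have $\hat Q(v)=Q(U')$, where $U'$ is a uniform order statistic with mean $v+O(1/n)$ and variance at most $1/n$. It follows that $\tilde Y_{n+1}=Q(U+\zeta)$, where $\mathbb E\zeta^2$ and $\mathbb E\big|\mathbb E[\zeta\mid U]\big|$ are both $O(\eta)$. Since $\Delta=Q'(U)\zeta+O(\zeta^2)$ and $|\zeta|\le1$,
$$\mathbb E\Delta^2=O(\eta),\qquad\mathbb E\big|\mathbb E[\Delta\mid U]\big|=O(\eta). \tag{6}$$

*The endpoints concentrate.* Let $(j,t^*)$ be $(j_{lo},t_{lo})$ or $(j_{hi},t_{hi})$. Write $H$ and $H(\cdot\mid x)$ for the marginal and conditional distribution functions of $\xi$. Given $\mathcal G=(B,\hat Q)$, the residuals are i.i.d. with continuous distribution function
$$H_{\mathcal G}(t)=\mathbb E[H(t+\Delta\mid X)\mid\mathcal G].$$
This differs from $H(t)$ by $O(\mathbb E[|\Delta|\mid\mathcal G])$, uniformly in $t$.

The variable $H_{\mathcal G}(R_{(j)})$ is a uniform order statistic, with mean $j/(n+1)=H(t^*)+O(1/n)$ and variance at most $1/n$. Hence $\mathbb E\big(H(R_{(j)})-H(t^*)\big)^2=O(\eta)$. Since $h$ is Lipschitz and positive at $t^*$, we have $|t-t^*|=O(|H(t)-H(t^*)|)$ on bounded sets. Therefore
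$$\mathbb E(R_{(j)}-t^*)^2=O(\eta). \tag{7}$$

*Exchangeability fixes their means.* Lemma 1 and a Taylor expansion, with the remainder bounded by (6) and (7), give
$$\frac j{n+1}=\mathbb E\,H(R_{(j)}+\Delta\mid X)=H(t^*)+\mathbb E\big[h(t^*\mid X)\,(R_{(j)}-t^*+\Delta)\big]+O(\eta).$$
The term containing $\Delta$ is $O(\eta)$ by (6). By (3), $R_{(j)}$ is independent of $X$. Thus $h(t^*)\,\mathbb E[R_{(j)}-t^*]=O(\eta)$. Subtracting the results for the two endpoints proves claim 2. ∎

The next result shows that this rate cannot be improved, even by methods that use the numerical values of the predictions.

**Proposition 4.** *Let $\alpha_{lo}=\alpha_{hi}=\alpha/2$. There is a constant $c_\alpha>0$ with the following property. For any $n,m\ge1$ and any $M$, let $C$ be any prediction set with coverage at least $1-\alpha$ for all smooth distributions and all $g$. Then*
$$\mathbb E|C|\ge L^0+c_\alpha\,(1/n+1/m)$$
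*for some $g$ and some smooth distribution whose smoothness bounds depend only on $\alpha$.*

**Proof.** We use the two-point method [18]. Let $\hat Y^0$ be uniform on $[0,1]$. Let $\xi-\theta$ be independent of it, with density $f(t)=\cos^2(\pi t/2)\mathbf 1\{|t|\le1\}$. Let $g$ be the inverse of $x\mapsto x+\varepsilon x(1-x)$ on $[0,1]$. For $\theta,\varepsilon\in[0,1/2]$ these models are uniformly smooth. In each, $L^0=2q$, where $\int_{-q}^qf=1-\alpha$.

If the observed test prediction is $x$, then given the data, $Y_{n+1}$ has density $f(\cdot-z)$ with center $z=x+\varepsilon x(1-x)+\theta$. For a set $E$, define
$$r_z(E)=\int_{E\triangle[z-q,z+q]}|f(y-z)-f(q)|\,dy=f(q)\big(|E|-2q\big)-\Big(\int_Ef(y-z)\,dy-(1-\alpha)\Big).$$
Valid coverage implies $f(q)\,(\mathbb E|C|-L^0)\ge\mathbb E\,r_z(C)$.

Since $f'(q)\ne0$, there are $\gamma>0$ and $\Delta_0\in(0,q)$ such that $|f(t)-f(q)|\ge\gamma|t-q|$ whenever $|t-q|\le\Delta_0$. Take centers $z$ and $z+\Delta$ with $0\le\Delta\le\Delta_0$. Every point of $(z+q,z+q+\Delta)$ lies in one of the two symmetric differences, so
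$$r_z(E)+r_{z+\Delta}(E)\ge\gamma\int_0^\Delta\min(t,\Delta-t)\,dt=\gamma\Delta^2/4. \tag{8}$$

Compare $(\theta,\varepsilon)=(0,0)$ first with $(c/\sqrt n,0)$ and then with $(0,c/\sqrt{m+1})$.

- The first alternative changes only the $n$ labeled cases. Each changes by $O(\theta^2)$ in squared Hellinger distance, because $\sqrt f$ is Lipschitz with compact support.
- The second changes only the $m+1$ deployment predictions. Their density becomes $1+\varepsilon(1-2x)$, a change of $O(\varepsilon^2)$ each.

Choose $c\le\Delta_0$ so small that, in both comparisons, the laws of the observed data are within total variation $1/4$. The overlap of the two laws then gives mass at least $1/4$ to $\{1/4\le x\le3/4\}$. On this event the centers differ by $\theta$ in the first comparison, and by between $3\varepsilon/16$ and $\varepsilon/4$ in the second.

Integrate (8) over the overlap. The largest excess length among the three models is at least a constant times $\max(1/n,1/(m+1))$. ∎

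## 4 Comparison with Other Corrections

**Setup.** Our comparison is analytical, and we report no experiments. Suppose there are $N$ labeled source cases, $N$ unlabeled deployment cases and nothing else. We keep $n\asymp N/\log^2N$ source cases for calibration and use the rest without their labels.

Two elementary corrections are also valid. The first takes a union of intervals over a confidence band for $g$, in the manner of Berger and Boos [19]. This adds the width of the band, which is at least of order $N^{-1/2}$. The second ranks each calibration case within its own private set of $m$ source cases. It is exactly exchangeable but needs $nm\le N$, so Prop. 4 limits it to order $N^{-1/2}$.

| Method | Worst-case coverage | Worst-case excess length, smooth case |
|---|---|---|
| Asymmetric CP, uncorrected | $0$ | not valid |
| Quantile matching, then CP | $0$ | not valid |
| Union over a confidence band | $\ge1-\alpha$ | $\gtrsim N^{-1/2}$ |
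| Private reference sets | $\ge1-\alpha$ | $\gtrsim N^{-1/2}$ |
| Harmonized CP (Prop. 3) | $\ge1-\alpha$ | $O(\log^2N/N)$ |
| Any valid method (Prop. 4) | $\ge1-\alpha$ | $\gtrsim1/N$ |

**Results.** Harmonization nearly squares the excess length of both valid alternatives. The logarithmic factor disappears if of order $N\log^2N$ unlabeled source predictions are also available.

The modeling assumptions are tied to identifiability. Without labels, a change of patient population cannot be told apart from a change of $g$. Likewise, suppose $\hat Y^0$ is uniform and a non-monotone distortion gives it a continuous law. The quantile function of that law is an increasing distortion that produces identically distributed observations.

**Practical Recommendation.** When the bias is shared with the calibration data, the asymmetric adjustments of [1] suffice. When it may differ, quantile matching alone gives no coverage guarantee. Our constants are large and unoptimized ($C_0\approx7\cdot10^7$), so Prop. 1 does not apply to cohorts of clinical size. For such cohorts, the two elementary corrections are the ones with a guarantee.

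## 5 Conclusion

We showed that an unknown monotone deployment bias can be removed without labels, in the strong sense that the corrected test and calibration cases are exchangeable up to a negligible error. The perturbation this requires and the resulting excess interval length both have the optimal order. It remains open whether the logarithmic surplus of source cases and the factor $p$ are necessary, and how far the constants can be reduced.

## References

[1] M. Y. Cheung, T. J. Netherton, L. E. Court, A. Veeraraghavan and G. Balakrishnan, "Bias-aware conformal prediction for metric-based imaging pipelines," arXiv:2410.05263, 2024.

[2] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World*, Springer, 2005.

[3] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman, "Distribution-free predictive inference for regression," *J. Amer. Statist. Assoc.*, 2018.

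[4] Y. Romano, E. Patterson and E. Candès, "Conformalized quantile regression," *NeurIPS*, 2019.

[5] L. G. Nyúl and J. K. Udupa, "On standardizing the MR image intensity scale," *Magn. Reson. Med.*, 1999.

[6] B. M. Bolstad, R. A. Irizarry, M. Åstrand and T. P. Speed, "A comparison of normalization methods for high density oligonucleotide array data based on variance and bias," *Bioinformatics*, 2003.

[7] R. J. Tibshirani, R. F. Barber, E. Candès and A. Ramdas, "Conformal prediction under covariate shift," *NeurIPS*, 2019.

[8] A. Lade, Sai Krishna J. and I. Kumar, "Bias-corrected adaptive conformal inference for multi-horizon time series forecasting," arXiv:2604.13253, 2026.

[9] J. Ge, D. Mukherjee and J. Fan, "Optimal aggregation of prediction intervals under unsupervised domain shift," *NeurIPS*, 2024.

[10] A. Doula, "Conformal calibration transfer," arXiv:2609.10737, 2026.

[11] F. Siahkali, A. Verma and V. Gupta, "Coverage guarantees for pseudo-calibrated conformal prediction under distribution shift," arXiv:2602.14913, 2026.

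[12] A. V. Carter, "Deficiency distance between multinomial and multivariate normal experiments," *Ann. Statist.*, 2002.

[13] M. Lou, G. Bresler and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717, 2024.

[14] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, 1974.

[15] S. Biswas, Y. Dong, G. Kamath and J. Ullman, "CoinPress: Practical private mean and covariance estimation," *NeurIPS*, 2020.

[16] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *J. Statist. Plann. Inference*, 2009.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[19] R. L. Berger and D. D. Boos, "P values maximized over a confidence set for the nuisance parameter," *J. Amer. Statist. Assoc.*, 1994.
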